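# A Short Proof of the Qin–Wang–Cho Theorem on Asymptotically Strict Quasi-ϕ-Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Wang, and Cho proved that a hybrid projection algorithm converges strongly for closed, uniformly asymptotically regular, asymptotically strict quasi-ϕ-pseudocontractions with a nonempty bounded fixed-point set in a uniformly convex and smooth Banach space. Their theorem is derived here from the definitions by means of one midpoint identity. The proof uses neither weak convergence nor the inequalities for generalized projections, and it yields the closedness and convexity of the fixed-point set as a by-product. Smoothness can be dropped once a selection of the duality mapping is fixed.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and write $F(T)$ for the fixed-point set of a mapping $T:C\to C$. When $E$ is a Hilbert space, $T$ is called an asymptotically strict pseudocontraction if, for some $\kappa\in[0,1)$ and some nonnegative numbers $\mu_n\to0$,

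$$\|T^nx-T^ny\|^2\le(1+\mu_n)\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2,\quad \forall x,y\in C,\ n\ge1. \tag{1.1}$$

This notion is due to Qihou [1], and Kim and Xu [2] approximated fixed points of such mappings by a hybrid projection algorithm. Qin, Wang, and Cho [3] carried the problem to Banach spaces by replacing the squared distance with Alber's functional $\phi$ [4] and taking one of the two points to be a fixed point. Their algorithm is a shrinking projection method in the sense of Takahashi, Takeuchi, and Kubota [5]. In the terminology of Section 2, their main result is the following.

**Theorem QWC** (see [3, Theorem 3.1]). *Suppose that $E$ is uniformly convex and smooth. Let $T:C\to C$ be a closed, uniformly asymptotically regular, asymptotically strict quasi-ϕ-pseudocontraction with constants $\kappa$ and $\{\mu_n\}$, whose fixed-point set is nonempty and bounded. Given $x_0\in E$, put $C_1=C$ and, for $n\ge1$,*

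$$\begin{gathered}
x_n=\Pi_{C_n}x_0,\qquad M_n=\sup\{\phi(p,x_n):p\in F(T)\},\\
C_{n+1}=\Big\{u\in C_n:\phi(x_n,T^nx_n)\le\frac{2}{1-\kappa}\langle x_n-u,Jx_n-JT^nx_n\rangle+\frac{\mu_nM_n}{1-\kappa}\Big\}.
\end{gathered}\tag{1.2}$$

*Then $x_n\to\Pi_{F(T)}x_0$ in norm.*

The proof in [3] begins with two separate arguments showing that $F(T)$ is closed and convex. It then uses weak compactness, the Kadec–Klee property, two inequalities of Alber for generalized projections [4], and a lemma of Kamimura and Takahashi [6].

Two other routes to the convergence of $\{x_n\}$ are known from work on related classes of mappings. One shows that $\{x_n\}$ is a Cauchy sequence by combining Alber's inequalities with the lemma of [6]; see, for example, Qin, Cho, and Kang [7]. The other, due to Kimura and Takahashi [8], passes to $\bigcap_nC_n$ by Mosco convergence. For generalized projections it rests on a theorem of Ibaraki, Kimura, and Takahashi [9]. The shortest proofs of Theorem QWC that we can extract from the literature are adaptations of these two routes. They retain the preliminary study of $F(T)$ and the lemma of [6], and they need either Alber's inequalities or the theorem of [9]. Projection inequalities and a preliminary study of the fixed-point set also appear in recent work on Bregman distances [10, Lemma 4.2 and Proposition 4.10].

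The proof in this paper makes two simplifications. First, nothing is proved about $F(T)$ in advance. We work with its closed convex hull, and starting the algorithm at a point of the hull shows that the hull equals $F(T)$. Second, the auxiliary results above are all replaced by one midpoint identity. With this identity, the argument that constructs the generalized projection also proves that $\{x_n\}$ converges. No result from the cited papers is assumed.

## 2. Preliminaries

From now on, $E$ is a uniformly convex real Banach space. This means that $\|a_n-b_n\|\to0$ whenever $a_n,b_n$ are unit vectors with $\|a_n+b_n\|\to2$. Fix any mapping $J:E\to E^*$ such that

$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2,\quad\forall x\in E. \tag{2.1}$$

If $E$ is smooth, as in [3], the only such mapping is the normalized duality mapping. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(\cdot,y)$ is continuous and $\phi(x,x)=0$. Moreover, (2.1) gives

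$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2, \tag{2.2}$$

$$\phi(p,y)=\phi(p,x)+\phi(x,y)-2\langle x-p,Jx-Jy\rangle. \tag{2.3}$$

**Definition 2.1.** A mapping $T:C\to C$ is called

1. *closed* if $y_n\in C$, $y_n\to y$, and $Ty_n\to z$ imply $Ty=z$;
2. *uniformly asymptotically regular* if $\sup_{x\in B}\|T^{n+1}x-T^nx\|\to0$ for every bounded set $B\subset C$ (this is [3, (2.14)]);
3. an *asymptotically strict quasi-ϕ-pseudocontraction* if $F(T)\neq\emptyset$ and, for some $\kappa\in[0,1)$ and some nonnegative numbers $\mu_n\to0$,

$$\phi(p,T^nx)\le(1+\mu_n)\phi(p,x)+\kappa\phi(x,T^nx),\quad\forall x\in C,\ p\in F(T),\ n\ge1. \tag{2.4}$$

For $a,b\in E$, define $\Delta(a,b)=\|a\|^2+\|b\|^2-\frac12\|a+b\|^2$. Since $\phi(\cdot,z)$ differs from $\|\cdot\|^2$ by an affine function, we have the *midpoint identity*

$$\Delta(a,b)=\phi(a,z)+\phi(b,z)-2\phi\Big(\frac{a+b}{2},z\Big),\quad\forall z\in E. \tag{2.5}$$

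We also have

$$\tfrac12(\|a\|-\|b\|)^2\le\Delta(a,b)\le\phi(a,b). \tag{2.6}$$

The lower bound follows from the triangle inequality, and the upper bound from (2.5) with $z=b$.

The first lemma is a standard reformulation of uniform convexity (compare [11]).

**Lemma 2.2.** *If $\{a_n\}$ is bounded and $\Delta(a_n,b_n)\to0$, then $\|a_n-b_n\|\to0$.*

*Proof.* Suppose not, and pass to a subsequence along which $\|a_n-b_n\|\ge\varepsilon>0$ and $\|a_n\|\to r$. By (2.6), $\|b_n\|\to r$, so $2r\ge\varepsilon$. By the definition of $\Delta$, $\|a_n+b_n\|\to2r$. The unit vectors $a_n/\|a_n\|$ and $b_n/\|b_n\|$, defined for large $n$, differ from $a_n/r$ and $b_n/r$ by null sequences. Hence the norm of their sum tends to $2$, while their distance has lower limit at least $\varepsilon/r$. This contradicts uniform convexity. □

The second lemma is proved by the classical argument for the existence of nearest points, with the set allowed to shrink. For exact minimizers in a smooth space, its conclusion is a special case of [9].

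**Lemma 2.3.** *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $E$ with nonempty intersection $K$. Let $z\in E$, $f=\phi(\cdot,z)$, and $d_n=\inf_{K_n}f$. If $u_n\in K_n$ and $f(u_n)-d_n\to0$, then $\{u_n\}$ converges in norm, and its limit is the unique minimizer of $f$ on $K$.*

*Proof.* The numbers $d_n\ge0$ increase to a limit $d\le\inf_Kf$. Thus $f(u_n)\to d$, and $\{u_n\}$ is bounded by (2.2). For $m\ge n$, the midpoint of $u_n$ and $u_m$ lies in $K_n$, so (2.5) gives

$$0\le\Delta(u_n,u_m)\le f(u_n)+f(u_m)-2d_n\longrightarrow0\quad(m\ge n\to\infty). \tag{2.7}$$

By Lemma 2.2, $\|u_n-u_{m_n}\|\to0$ for every choice of $m_n\ge n$, so $\{u_n\}$ is a Cauchy sequence. Its limit $u$ lies in every $K_n$ and satisfies $f(u)=d$. Hence $u$ minimizes $f$ on $K$. If $v$ is also a minimizer, then (2.5) gives $\Delta(u,v)\le d+d-2d=0$, and $v=u$ by Lemma 2.2. □

Taking all the $K_n$ equal and $\{u_n\}$ a minimizing sequence shows that $\phi(\cdot,z)$ has exactly one minimizer on each nonempty closed convex set $K$. This minimizer is the *generalized projection* $\Pi_Kz$. If $z\in K$, then $\Pi_Kz=z$, because $\phi\ge0$ and $\phi(z,z)=0$.

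## 3. Main Results

For smooth $E$, the following statement gives Theorem QWC.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex real Banach space $E$, and let $\phi$ be defined by a mapping $J$ satisfying (2.1). Let $T:C\to C$ be a closed, uniformly asymptotically regular, asymptotically strict quasi-ϕ-pseudocontraction with constants $\kappa$ and $\{\mu_n\}$, whose fixed-point set is nonempty and bounded. Then $F(T)$ is closed and convex. For every $x_0\in E$, the sequence $\{x_n\}$ in (1.2) is well defined and converges in norm to $\Pi_{F(T)}x_0$.*

*Proof.* Let $G$ be the closed convex hull of $F(T)$, and fix $x_0\in E$. There are three steps.

*Step 1. The sequence $\{x_n\}$ is well defined and convergent.*

Substituting (2.3), with $y=T^nx$, into (2.4) gives

$$(1-\kappa)\phi(x,T^nx)\le2\langle x-p,Jx-JT^nx\rangle+\mu_n\phi(p,x),\quad\forall x\in C,\ p\in F(T). \tag{3.1}$$

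Suppose that $C_n$ is closed and convex and contains $F(T)$, as is true for $n=1$. Then $x_n$ is defined, and $M_n$ is finite by (2.2). The inequality defining $C_{n+1}$ is affine and continuous in $u$, and by (3.1) every $u\in F(T)$ satisfies it. So $C_{n+1}$ is also closed and convex and contains $F(T)$.

By induction, the algorithm is well defined and $D=\bigcap_nC_n$ contains $G$. Lemma 2.3, with $K_n=C_n$, $z=x_0$, and $u_n=x_n$, yields $x_n\to\bar x:=\Pi_Dx_0$.

*Step 2. The limit $\bar x$ is a fixed point of $T$.*

Put $y_n=T^nx_n$, $s_n=\phi(x_n,y_n)$, and $\delta_n=\|x_n-\bar x\|$. Let $R$ bound the norms of all the $x_n$ and of all points of $F(T)$. By (2.2), $M_n\le4R^2$ and $\|y_n\|\le R+\sqrt{s_n}\le R+1+s_n$. Since $\bar x\in C_{n+1}$,

$$(1-\kappa)s_n\le2\delta_n(\|x_n\|+\|y_n\|)+\mu_nM_n\le2\delta_n(2R+1+s_n)+4R^2\mu_n. \tag{3.2}$$

Therefore $(1-\kappa-2\delta_n)s_n\le2\delta_n(2R+1)+4R^2\mu_n$. As $\kappa<1$ and $\delta_n,\mu_n\to0$, this forces $s_n\to0$. By (2.6) and Lemma 2.2, $y_n\to\bar x$. Uniform asymptotic regularity on the bounded set $\{x_k:k\ge1\}$ gives

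$$\|Ty_n-y_n\|=\|T^{n+1}x_n-T^nx_n\|\longrightarrow0. \tag{3.3}$$

Hence $Ty_n\to\bar x$ as well, and $T\bar x=\bar x$ because $T$ is closed.

*Step 3. We have $F(T)=G$ and $\bar x=\Pi_{F(T)}x_0$.*

The point $\bar x$ minimizes $\phi(\cdot,x_0)$ on $D$, and $\bar x\in F(T)\subset G\subset D$. Therefore

$$\Pi_Gx_0=\bar x\in F(T). \tag{3.4}$$

Here $x_0\in E$ was arbitrary, and $G$ does not depend on $x_0$. For $x_0\in G$, (3.4) says that $x_0\in F(T)$. Thus $F(T)=G$ is closed and convex. For general $x_0$, (3.4) now reads $\bar x=\Pi_{F(T)}x_0$. □

The other convergence results of [3] are special cases. Taking $\kappa=0$ gives [3, Corollary 3.2].

**Corollary 3.2.** *Let $E$, $J$, and $C$ be as in Theorem 3.1. Let $T:C\to C$ be closed, uniformly asymptotically regular, and asymptotically quasi-ϕ-nonexpansive, meaning that (2.4) holds with $\kappa=0$. If $F(T)$ is nonempty and bounded, then the sequence (1.2) with $\kappa=0$ converges in norm to $\Pi_{F(T)}x_0$.*

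In a Hilbert space, $J$ is the identity, $\phi(x,y)=\|x-y\|^2$, and $\Pi_K$ is the metric projection. Theorem 3.1 and Corollary 3.2 then become [3, Theorems 3.3 and 3.4].

**Remark 3.3.** The induction in Step 1 and the use of asymptotic regularity and closedness at the end of Step 2 come from [3]. Passing to $D=\bigcap_nC_n$ is the idea of [8]. We have not seen Step 3 elsewhere, although it is related to the description of fixed-point sets as intersections of half-spaces by Bauschke and Combettes [12]. Estimate (3.2) requires no prior bound on $\{T^nx_n\}$. It therefore also justifies the passage to the limit after [3, (3.20)], where no such bound is given.

**Remark 3.4.** Alber's inequalities, used in [3] as Lemmas 2.7 and 2.8, state that in a smooth space the point $w=\Pi_Kz$ satisfies

$$\langle w-y,Jz-Jw\rangle\ge0,\qquad\phi(y,w)+\phi(w,z)\le\phi(y,z),\quad\forall y\in K. \tag{3.5}$$

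The two are equivalent by (2.3). The proof above does not use them implicitly, since they can fail in the spaces it covers.

To see this, give $\mathbb R^2$ the norm $\|(s,t)\|=\sqrt{s^2+t^2}+|t|$. It is strictly convex, and hence uniformly convex because the dimension is finite. Condition (2.1) allows the choice $J(1,0)=(1,1)$. For $K=\{(1,t):t\in\mathbb R\}$ and $z=0$, we have $w=(1,0)$. At $y=(1,-1)$, the pairing in (3.5) equals $-1$.

## References

[1] L. Qihou, "Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings," *Nonlinear Analysis*, vol. 26, no. 11, pp. 1835–1842, 1996.

[2] T. H. Kim and H. K. Xu, "Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions," *Nonlinear Analysis*, vol. 68, no. 9, pp. 2828–2836, 2008.

[3] X. Qin, T. Wang, and S. Y. Cho, "Hybrid projection algorithms for asymptotically strict quasi-ϕ-pseudocontractions," *Abstract and Applied Analysis*, vol. 2011, Article ID 142626, 13 pages, 2011.

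[4] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Marcel Dekker, New York, 1996.

[5] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, no. 1, pp. 276–286, 2008.

[6] S. Kamimura and W. Takahashi, "Strong convergence of a proximal-type algorithm in a Banach space," *SIAM Journal on Optimization*, vol. 13, no. 3, pp. 938–945, 2002.

[7] X. Qin, Y. J. Cho, and S. M. Kang, "Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces," *Journal of Computational and Applied Mathematics*, vol. 225, no. 1, pp. 20–30, 2009.

[8] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications*, vol. 357, no. 2, pp. 356–363, 2009.

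[9] T. Ibaraki, Y. Kimura, and W. Takahashi, "Convergence theorems for generalized projections and maximal monotone operators in Banach spaces," *Abstract and Applied Analysis*, vol. 2003, no. 10, pp. 621–629, 2003.

[10] M. O. Uba, "Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints," preprint, arXiv:2608.04427, 2026.

[11] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[12] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research*, vol. 26, no. 2, pp. 248–264, 2001.
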